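# LEVERAGE AND THE IDENTIFICATION OF NULL RECURRENT STOCHASTIC VOLATILITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether recurrence identifies a latent variance process when returns are sampled at a fixed frequency. The variance is a bounded scalar diffusion with nonparametric coefficients and a positive floor, approached exponentially in its unit-diffusion scale. Its local time grows like $T^{\beta+o(1)}$, with $0<\beta<1$. The answer depends on an explicit critical index $\beta^*(\rho^2)$, where $\rho$ is the leverage at the floor. This index decreases from $1/2$ at $\rho=0$ to $0$ as $|\rho|\to1$. For continuous prices with constant drift we prove three results. If $\beta>\beta^*$, one path of returns distinguishes the model from any other in the class. If $\beta<\beta^*$ and the variance fluctuations are small, the law of the entire return history is equivalent to its law under constant variance. Above the boundary, the smallest fluctuation detectable from $n$ returns is $n^{-\alpha/4+o(1)}$, for an exponent $\alpha(\beta,\rho^2)$ which we characterize. For $\beta<1/2$, the results extend to independent compound Poisson price jumps and positive risk-return trade-offs, with $\rho^2$ multiplied by a Fisher information.

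**Keywords:** Stochastic volatility, leverage effects, null recurrence, local time, identification, hidden Markov models, Bessel processes.

## 1 Introduction

Risk measures and option prices depend on how variance moves, and these movements must be inferred from prices. Two lines of work meet in this problem. The first shows that an *observed* Markov process can be estimated without stationarity. Recurrence suffices, and local time replaces the sample size (Karlsen and Tjøstheim, 2001, Bandi and Phillips, 2003, and, recently, Brutsche et al., 2026). The second makes variance nearly observable by letting the sampling frequency diverge (Comte et al., 2010, and Kanaya and Kristensen, 2016).

Bandi and Renò (2008) combine the two. They estimate the drift, diffusion, jump, and leverage functions of a latent variance under recurrence, provided that the number of intra-period returns grows fast enough with the span. This leaves open whether recurrence itself identifies the model, or does so only once the variance has been made observable. We study this question with the frequency held fixed.

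Let $X$ be the log price and consider the system

$$dX_t=\mu(Y_t)dt+\sigma(Y_t)\Big(\rho(Y_t)dB_t+\sqrt{1-\rho^2(Y_t)}\,dB^\perp_t\Big)+dJ_t,\tag{1}$$

$$dY_t=b(Y_t)dt+dB_t+dK_t.\tag{2}$$

Here $B$ and $B^\perp$ are independent Brownian motions, $J$ is a jump process, and $K$ reflects $Y$ at zero. The function $\sigma$ decreases to a positive floor, so $Y\ge0$ is the spot variance in its unit-diffusion scale. We take $Y$ to be null recurrent with index $\beta$. The variance is then appreciably above its floor in only about $n^\beta$ of the first $n$ periods.

Our analysis has three main conclusions. First, for continuous prices with constant drift, there is an exact boundary. Let $c$ be the squared leverage at the floor, and let $\beta^*(c)$ be the solution in $\beta$ of

$$H(\beta,c):=\frac{2\beta}{1-c}\int_0^1\left(1+\frac{(1-t)^2}{2(1-c)t}\right)^{2\beta-1}dt=1.\tag{3}$$

Under the assumptions of Section 2, every model with $\beta>\beta^*(c)$ is identified. When $\beta<\beta^*(c)$, models with small variance fluctuations cannot be consistently told from constant variance, although the variance visits every level infinitely often. Since $\beta^*(c)<1/2$ for $c>0$, leverage identifies models which would be unidentified without it.

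Second, above the boundary, leverage determines the polynomial rate at which stochastic volatility can be detected. We find the optimal exponent and a test which attains it. Third, for $\beta<1/2$, independent jumps in returns move the boundary only by discounting $c$, and a positive risk-return trade-off does not move it.

Section 2 gives the model and the statistic, and Section 3 the critical index. Section 4 treats continuous prices. Section 5 adds jumps and risk-return trade-offs. The proofs are in the Appendices.

The closest earlier work lies outside econometrics. Harris and Keane (1997) and Levin et al. (2001) study coin tosses which are biased only at the times of a hidden renewal process. Every nonzero bias is detectable if and only if the renewal probabilities are not square-summable, which places the critical index at $1/2$. The same index governs disordered pinning models (Berger and Lacoin, 2018). For directed polymers, Junk and Lacoin (2025) show that a weak disorder phase is absent exactly when two independent copies of the walk meet infinitely often. We borrow the use of two copies from this literature, and our value $\beta^*(0)=1/2$ is the expected analogue of its results.

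In those models the hidden process is independent of the noise. Long-range dependence in the noise is also expected to move the index (see Song et al., 2026). Our mechanism is different. Returns are i.i.d. under constant variance, but leverage makes them drive the hidden state, so the two copies are correlated. The curve (3) and the associated rate are, to our knowledge, new.

## 2 The model and the replica statistic

We observe $R_i=X_i-X_{i-1}$ for $i\ge1$, and write $P$ for the law of this sequence. The starting value $Y_0$ is fixed. Any other sampling interval reduces to this one by rescaling time and $Y$, which leaves $\beta$ and $\rho_\infty$ below unchanged.

**Assumption 1.** *The drift $b$ is bounded and Lipschitz, and $2yb(y)\to1-2\beta$ as $y\to\infty$, for some $\beta\in(0,1)$.*

**Assumption 2.** *The functions $\mu$ and $\rho$ are continuous, $\sup|\rho|<1$, and $\sigma$ is $C^2$ with $\sigma'<0$. For some $\mu_\infty$, $\rho_\infty$, $\sigma_\infty>0$, and $\kappa>0$, the amplitude*

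$$\theta=\sup_{y\ge0}e^{\kappa y}\left(\frac{|\mu(y)-\mu_\infty|+|\sigma(y)-\sigma_\infty|}{\sigma_\infty}+|\rho(y)-\rho_\infty|\right)$$

*is finite. Either $\mu\equiv\mu_\infty$, or $\mu>\mu_\infty$ everywhere. The process $J$ is compound Poisson (possibly zero) and independent of $(B,B^\perp)$, and its jump sizes have moments of all orders.*

**Remark 1.** By Itô's lemma, $V=\sigma^2(Y)$ is a diffusion, reflected at its upper bound, with nonparametric drift $m(V)$ and diffusion function $\Lambda(V)$. Thus (1)–(2) is a system of the Bandi–Renò type without variance jumps. Its leverage in the usual sense is $-\rho$, and the sign plays no role. A leading example is $\sigma^2(y)=1+\theta'e^{-\kappa y}$ with constant $\rho$ and $b(y)=(1-2\beta)/(2+2y)$. When $\beta=1/2$, the log excess variance is then a reflected Brownian motion.

Two models are *distinct* if they differ in the range of $V$, in the law of $J$, or in one of $m,\Lambda,\mu,\rho$, viewed as functions of $V$. A model is *identified* if $P$ is singular with respect to the return law of every distinct model satisfying Assumptions 1 and 2, whatever the starting values. Equivalently, it can be consistently tested against each of them from one path.

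We normalize prices so that $\sigma_\infty=1$ and $\mu_\infty=0$. The *calm model* has $X=\rho_\infty B+\sqrt{1-\rho_\infty^2}B^\perp+J$. Its returns are i.i.d., with law $Q$ and density $p_0$. Set

$$I=\int\frac{(p_0')^2}{p_0},\qquad c=\rho_\infty^2I.\tag{4}$$

In the calm model, the conditional mean of the Gaussian part of $R_1$ given $R_1$ is $-p_0'(R_1)/p_0(R_1)$. Hence $I\le1$, with equality only when there are no jumps, and $c=\mathbf E[\mathbf E(B_1|R_1)^2]$.

A *replica* is constructed from the data as follows. Independently for each period $i$, draw a Brownian increment path from its conditional law, in the calm model, given $R_i$. Call the concatenated path $B'$, and let $Y'$ solve (2) with driver $B'$ and $Y'_0=0$. With $\psi(y)=e^{-\kappa y/2}$, define

$$w_t=\mathbf E[\psi(Y'_t)\mid R_1,\dots,R_t],\qquad Z_n=\sum_{t<n}w_t\,\varphi(R_{t+1}),\qquad A_n=\sum_{t<n}w_t^2.\tag{5}$$

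If $\mu\equiv0$, we take $\varphi(r)=(r-\mathbf EJ_1)^2-1-\operatorname{Var}J_1$ and put $g=\sigma^2-1$. If $\mu>0$, we take $\varphi(r)=r-\mathbf EJ_1$ and put $g=\mu$. In both cases $\int\varphi\,dQ=0$ and

$$\bar\varphi(y):=\mathbf E_y\varphi(R_1)=\mathbf E_y\int_0^1g(Y_t)\,dt>0.\tag{6}$$

**Intuition.** An unweighted sum of the $\varphi(R_t)$ has a signal of order $n^\beta$ and noise of order $n^{1/2}$. Leverage tells the econometrician when to look, because past returns forecast the visits of the variance to high levels. The weights $w_t$ are these forecasts, and the squared signal-to-noise ratio of $Z_n$ is roughly $\theta^2A_n$. Now $A_n$ measures the conditionally expected time during which *two* replicas have high variance together. What matters is therefore the recurrence of a pair.

## 3 Recurrence

The generator of $Y$ is $Lh=(sh')'/(2s)$ with $h'(0)=0$. The speed density and the scale function satisfy, as $y\to\infty$,

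$$s(y)=e^{2\int_0^yb}=y^{1-2\beta+o(1)},\qquad S(y)=\int_0^y\frac{dz}{s(z)}=y^{2\beta+o(1)}.$$

Thus $Y$ is null recurrent. It is reversible with respect to $s(y)dy$ and has a positive continuous transition density.

On large scales, two replicas behave like Bessel processes of dimension $2-2\beta$ whose drivers have correlation $c$. The homogeneous harmonic functions of this pair lead to the equation

$$(1-2ct+t^2)h''+\Big[2(a-1)(c-t)+(1-2\beta)\Big(\frac1t-t\Big)\Big]h'+a(a-2\beta)h=0.\tag{7}$$

Let $h_a$ be the solution which is analytic at zero, with $h_a(0)=1$ and $h_a'(0)=0$.

**Theorem 1 (The critical index and the collision exponent.)** *Let $c\in[0,1)$.*

*(i) Eq. (3) has a unique solution $\beta^*(c)\in(0,1)$, and $H(\beta,c)-1$ has the sign of $\beta-\beta^*(c)$. The function $\beta^*$ is strictly decreasing, $\beta^*(0)=1/2$, and $\beta^*(c)\to0$ as $c\to1$.*

*(ii) If $\beta^*(c)<\beta<1$, there is exactly one $\alpha=\alpha(\beta,c)\in(0,2\beta)$ such that $2h_\alpha'(1)=\alpha h_\alpha(1)$.*

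**Proof.** *See Appendix B.*

**Remark 2 (Special values.)** Numerically, $\beta^*\approx0.42$ at $c=0.25$, which corresponds to the leverage of about $-0.5$ reported by Bandi and Renò (2008). At $c=0.64$, $\beta^*\approx0.26$. The exponent is explicit in two cases:

$$\alpha(\beta,0)=4\beta-2,\qquad\alpha(1/2,c)=2-\frac{\pi}{\arccos(-c)}.$$

The second is the exponent of Varadhan and Williams (1985) for reflected Brownian motion in a wedge.

## 4 The continuous case: $dJ_t=0$ and constant $\mu$

In this section Assumptions 1 and 2 hold, $J=0$, and $\mu\equiv0$. Hence $c=\rho_\infty^2$.

**Theorem 2 (Identification.)** *If $\beta>\beta^*(c)$, the model is identified, whatever its amplitude. Moreover, $P\perp Q^\infty$.*

**Proof.** *See Appendix B.*

**Theorem 3 (Failure of identification.)** *Fix $b$, $\kappa$, and $\rho_\infty$ with $\beta<\beta^*(c)$. There is $\theta_0>0$ such that, for every model with amplitude $\theta\le\theta_0$ and every starting value, $P$ and $Q^\infty$ are mutually absolutely continuous. None of these models is identified, and no estimator is consistent at two of them for a quantity on which they differ.*

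**Proof.** *See Appendix B.*

When $\beta>\beta^*(c)$, take $\eta>0$ and consider the test which rejects constant variance if

$$A_n>n^{\alpha/2+2\eta}\quad\text{or}\quad Z_n>n^{\alpha/4+2\eta}.\tag{8}$$

**Theorem 4 (The rate of detection.)** *Fix $b$, $\kappa$, $\rho_\infty$, and $Y_0$, with $\beta>\beta^*(c)$. Let $P_n$ be the law of the first $n$ returns in a model with amplitude $\theta_n\to0$, and let $\eta>0$.*

*(i) If $\theta_n\le n^{-\alpha/4-\eta}$, the total variation distance between $P_n$ and $Q^n$ tends to zero.*

*(ii) If $\theta_n\ge n^{-\alpha/4+4\eta}$ and $\inf_n\theta_n^{-1}\min_{[0,1]}g_n>0$, the test (8) has size tending to zero and power tending to one.*

**Proof.** *See Appendix B.*

**Remark 3 (The role of leverage.)** Fix $b$ with $\beta<1/2$, and a variance function of small enough amplitude. With $\rho\equiv0$, the model is unidentified by Theorem 3. With a constant $|\rho|$ close enough to one, it is identified by Theorem 2. The variance process has the same law in both cases.

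**Remark 4 (The sampling frequency.)** The boundary is the same at every fixed frequency, although $\theta_0$ depends on the frequency. Below the boundary, therefore, no fixed frequency identifies all models. This does not contradict Bandi and Renò (2008), whose frequency diverges. It shows that their infill requirement cannot be dropped altogether.

## 5 Jumps in returns and risk-return trade-offs

We now allow for $J\neq0$ and for $\mu>0$.

**Theorem 5 (The general case.)** *Let Assumptions 1 and 2 hold, fix the law of $J$, and let $c=\rho_\infty^2I$. If $\beta<1/2$, Theorems 2, 3, and 4 remain valid. If $\beta>1/2$, the model is identified.*

**Proof.** *See Appendix B.*

**Remark 5.** Jumps hide part of the Brownian shock which drives the variance. Since they make $I<1$, they strictly raise the critical index whenever $\rho_\infty\ne0$.

## 6 Conclusions

For the latent variances studied here, identification at all amplitudes requires more than recurrence. It is decided by the joint recurrence of two copies of the variance driven by the same returns. Leverage couples these copies, and so determines both the boundary and the rate of detection.

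We have not treated the case $\beta=\beta^*$, large amplitudes below the boundary, or $\beta=1/2$ in the presence of jumps or a trade-off. Variance jumps and microstructure noise are outside the model. Our identification results are pairwise, and we give no rates for estimating the coefficient functions.

## A Appendix A: A theory of replica collisions

Put $\iota=1$ in the setting of Section 4. Otherwise put $\iota=0$ and assume $\beta<1/2$. Lemma A.1 and the first assertion of Lemma A.2 do not need this restriction.

The constant $C$ changes from line to line and may depend on the model and on auxiliary exponents. When $\theta$ is small, it depends on the model only through $b$, $\kappa$, $\rho_\infty$, and the law of $J$.

Since $b$ is bounded, $\sup_{t\le1}|Y_t-y|$ has Gaussian tails, uniformly in the starting point $y$. Together with $|b(y)|\le C/(1+y)$, this gives, for every $k$,

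$$\Big\|\sup_{t\le1}\psi(Y_t)\Big\|_k\le C_k\psi(y),\qquad\mathbf E_y\int_0^1\psi(Y_t)dt\ge\frac{\psi(y)}{C},\qquad\|Y_1-y-B_1\|_k\le\frac{C_k}{1+y}.\tag{9}$$

Consider one period and write $R=R_1$. Let $\ell_y(B,R)$ be the density of the law of $(B,R)$ in the model started at $y$, relative to the calm model.

**Lemma A.1.** *For some $p>1$, $\|\ell_y-1\|_p\le C\theta\psi(y)^2$ under the calm law. If $\theta$ is small, one may take $p=4$.*

**Proof.** Let $\bar\rho^2=1-\rho_\infty^2$ and $N=(R-\rho_\infty B_1-J_1)/\bar\rho$. Given $(B,J)$, the variable $N$ is standard normal in the calm model. In the true model it is normal, with mean and variance

$$\xi=\frac1{\bar\rho}\int_0^1\big\{\mu(Y_t)dt+((\sigma\rho)(Y_t)-\rho_\infty)dB_t\big\},\qquad\omega=\frac1{\bar\rho^2}\int_0^1\big(\sigma^2(1-\rho^2)\big)(Y_t)\,dt.$$

The variance $\omega$ lies in a deterministic interval $[\omega_-,\omega_+]\subset(0,\infty)$ containing $1$, and this interval shrinks to $\{1\}$ as $\theta\to0$.

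Let $\ell^*$ be the ratio of the two normal densities, so that $\ell_y=\mathbf E[\ell^*|B,R]$. Suppose that $(p-1)(\omega_+-1)\le1/2$. Differentiating along the segment from $(0,1)$ to $(\xi,\omega)$ and integrating over $N$ gives

$$\|\ell^*-1\|_{L^p(N)}\le C(|\xi|+|\omega-1|)(1+\xi^2)e^{(p-1)\xi^2}.$$

Now $\xi$ is the sum of a term bounded by $C\theta$ and a martingale with bracket at most $C\theta^2$. Hence $\mathbf Ee^{3p(p-1)\xi^2}\le C$ if $p$ is near one, or if $p=4$ and $\theta$ is small. By (9) and the Burkholder inequality, $\|\xi\|_{2p}+\|\omega-1\|_{2p}\le C\theta\psi(y)^2$. The Cauchy–Schwarz inequality completes the proof. ■

**Three laws for a pair.** In each period draw $R\sim Q$. Given $R$, draw $B$ and $B'$ independently from their calm conditional law. Each is a Brownian motion, and $\mathbf E B_1B_1'=c$. Let them drive $Y$ and $Y'$ from the current state $(y,y')$. This defines law $(0)$.

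Write $\ell=\ell_y(B,R)$ and $\ell'=\ell_{y'}(B',R)$. Laws $(0)$, $(1)$, and $(2)$ reweight each period by the densities

$$D=1,\qquad D=\ell,\qquad D=\frac{\ell\ell'}{\chi(y,y')},\quad\text{where }\chi=\mathbf E^{(0)}\ell\ell'.$$

Under each law, $(Y_t,Y'_t)_{t\in\mathbb N}$ is a Markov chain. Under law $(1)$, $(Y,R)$ follows the true model and $Y'$ is a replica. Law $(2)$ is used only when $\theta$ is small. In that case, conditional independence and Lemma A.1 give

$$|\chi-1|=\big|\mathbf E^{(0)}\big[\mathbf E(\ell-1|R)\,\mathbf E(\ell'-1|R)\big]\big|\le C\theta^2\psi(y)\psi(y').\tag{10}$$

Put $x=(1+y,1+y')$, and let $\Delta=(\Delta_1,\Delta_2)$ be its one-period increment. Put $\psi_+=\psi(y)+\psi(y')$. Let $d$ equal $0$, $\psi(y)$, and $\psi_+$ under the three laws, respectively. Then, for some $p>1$,

$$\|D-1\|_p\le C\theta d,\qquad\big|\mathbf E^{(0)}[(D-1)\Delta_i]\big|\le C\theta d\,x_i^{-\iota}.\tag{11}$$

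The first bound follows from Lemma A.1 and (10). By Hölder's inequality, it implies the second when $\iota=0$. It also shows that all moments of $\Delta$ are bounded under the three laws, uniformly in $x$.

When $\iota=1$, (9) allows us to replace $\Delta$ by $(B_1,B_1')$ in the second bound. We have $\mathbf E^{(0)}\ell B_1=0$ and $\mathbf E^{(0)}\ell B_1'=\rho_\infty\mathbf E_yR=0$, which settles law $(1)$. For law $(2)$, symmetry gives $\mathbf E^{(0)}\ell'B_1=0$, so

$$|\mathbf E^{(0)}\ell\ell'B_1|=|\mathbf E^{(0)}(\ell-1)\ell'B_1|\le C\theta\psi(y)^2\le C\theta\psi(y)/x_1.$$

The other coordinate is symmetric.

**Lemma A.2.** *Let $\beta'>\beta$. The diffusion (2) satisfies $\sup_y\mathbf E_y\sum_{t<n}\psi(Y_t)\le Cn^{\beta'}$. Under each of the three laws, the same bound holds for both coordinates, uniformly in the starting point.*

**Proof.** We may take $\beta'<(1+\iota)/2$. Let $A=\sqrt n$, and let $\zeta$ be a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define $\Psi$ by $\Psi(0)=0$ and

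$$\Psi'(y)=\zeta(y/A)\frac2{s(y)}\int_0^y\psi s.$$

Uniformly in $A$, we have $0\le\Psi\le CA^{2\beta'}$, $|\Psi'|\le C(1+y)^\iota$, $|\Psi''|\le C$, and $L\Psi\ge\psi-CA^{2\beta'-2}$. By Itô's lemma and (9),

$$\mathbf E_y\Psi(Y_1)-\Psi(y)\ge C^{-1}\psi(y)-Cn^{\beta'-1}.$$

Summing over $n$ periods proves the first assertion. This covers law $(0)$, and also $Y$ under law $(1)$.

By Taylor's formula and (11), reweighting changes the expected increment of $\Psi$, in either coordinate, by at most $C\theta d$. Under law $(1)$, the sum of these errors is controlled by the bound for $Y$. Under law $(2)$, we add the two coordinates and absorb the errors, since $\theta$ is small. ■

Put $\gamma=1-2\beta$, $q(t)=1-2ct+t^2$, and

$$\mathcal L=\frac12(\partial_1^2+\partial_2^2)+c\,\partial_1\partial_2+\frac\gamma2\Big(\frac{\partial_1}{x_1}+\frac{\partial_2}{x_2}\Big).$$

In this notation,

$$H(\beta,c)=4\beta(2-2c)^{-2\beta}\int_0^1(t/q)^\gamma dt.\tag{12}$$

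Call $F$ *admissible of degree $a$* if it is smooth and positive on $[0,\infty)^2\setminus\{0\}$, is homogeneous of degree $a$, and satisfies $\partial_iF=0$ on $\{x_i=0\}$.

**Lemma A.3.** *(i) If $H<1$, there is an admissible $F$ of some degree $a<0$ with $\mathcal LF\le-C^{-1}|x|^{a-2}$.*

*(ii) If $H>1$, the equation $2h_\alpha'(1)=\alpha h_\alpha(1)$ has a root in $(0,2\beta)$. For any such root $\alpha$, and any positive $a\ne\alpha$, there is an admissible $F_a$ of degree $a$ with $(a-\alpha)\mathcal LF_a\ge C^{-1}|x|^{a-2}$.*

**Proof.** Write $t=x_1/x_2$.

(i) For $\Phi=\log x_2+k(t)$, the equation $2\mathcal L\Phi=\delta/|x|^2$ reads

$$\big((t/q)^\gamma qk'\big)'=(t/q)^\gamma\Big(2\beta+\frac{\delta}{1+t^2}\Big).\tag{13}$$

Integrating from zero gives a solution which is analytic at $0$, with $k'(0)=0$. By (12), it satisfies $2k'(1)=1$ exactly when

$$\delta\int_0^1\frac{(t/q)^\gamma}{1+t^2}dt=\frac12(2-2c)^{2\beta}(1-H).$$

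Choose this $\delta$, which is positive. The functions $\Phi(x_1,x_2)$ and $\Phi(x_2,x_1)$ then give solutions of (13) with the same value and derivative at $t=1$. Hence $\Phi$ is symmetric, and so it is smooth, with zero normal derivative, on both axes.

Take $F=e^{a\Phi}$. Then $\mathcal LF=F\cdot(a\delta/2+O(a^2))/|x|^2$, and a small $a<0$ does what is required.

(ii) For $F=x_2^ah(t)$, the equation $\mathcal LF=0$ is (7). The Frobenius coefficients of $h_a$ satisfy $f_0=1$, $f_1=0$, and

$$(j+1)(j+\gamma)f_{j+1}=2cj(j-a)f_j-(j-1-a)(j-1-a+2\beta)f_{j-1},\qquad j\ge1.$$

Since $\gamma>-1$ and $q>0$ on $[0,\infty)$, the solution $h_a$ is well defined on $[0,\infty)$ and is analytic in $a$.

Let $\mathcal D(a)=2h_a'(1)-ah_a(1)$. As $h_0=h_{2\beta}\equiv1$, we have $\mathcal D(0)=0$ and $\mathcal D(2\beta)<0$. The derivative $\partial_ah_a$ at $a=0$ solves (13) with $\delta=0$, so $\mathcal D'(0)=H-1>0$. A root $\alpha\in(0,2\beta)$ therefore exists.

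In self-adjoint form, (7) reads $(vh')'=\alpha(2\beta-\alpha)vh/q$, where $v>0$ and $v\sim t^\gamma$ at zero. Since $vh_\alpha'\to0$ at zero, $h_\alpha$ is increasing, and hence positive. As in (i), the condition $\mathcal D(\alpha)=0$ makes $F=x_2^\alpha h_\alpha(t)$ symmetric and admissible.

Put $F_a=F^k$, with $k=a/\alpha$. Then

$$2\mathcal LF_a=k(k-1)F^{k-2}\big(|\nabla F|^2+2c\,\partial_1F\,\partial_2F\big).$$

The last factor is at least $(1-c)|\nabla F|^2$, and Euler's identity gives $|\nabla F|\ge\alpha F/|x|$. ■

We now transfer these inequalities to the three chains. The use of homogeneous Lyapunov functions to bound passage times follows Aspandiiarov et al. (1996). Let

$$G_n=\sup_{y,y'}\mathbf E\sum_{t<n}\psi(Y_t)\psi(Y'_t).$$

**Proposition A.4.** *The following hold under each of the three laws.*

*(i) If $H<1$, then $\sup_nG_n\le C$.*

*(ii) Let $H>1$, let $\alpha$ be any root as in Lemma A.3, and let $\eta>0$. Then $G_n\le Cn^{\alpha/2+\eta}$. Moreover, for some $r_0$, the count $N_n=\#\{t<n:\max(Y_t,Y'_t)\le r_0\}$ exceeds $n^{\alpha/2-\eta}$ with probability tending to one, uniformly over bounded sets of starting points.*

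*All bounds are uniform over models of small amplitude.*

**Proof.** *Step 1: one period.* Write $r=|x|$. By Assumption 1 and dominated convergence, $x_i\mathbf E^{(0)}\Delta_i\to\gamma/2$ as $x_i\to\infty$. Since $\psi$ is bounded below on compact sets, (9) and (11) give, for every $\delta>0$,

$$\Big|\mathbf E\Delta_i-\frac\gamma{2x_i}\Big|\le\frac{\delta+C_\delta\psi_+}{x_i}+\frac{C\psi_+}{x_i^\iota},\qquad|\mathbf E\Delta_i^2-1|+|\mathbf E\Delta_1\Delta_2-c|\le\delta+C_\delta\psi_+.$$

Let $F$ be admissible of degree $a\le2$. Then $|\partial_iF|\le Cx_ir^{a-2}$, and the derivatives of order $j$ are $O(r^{a-j})$. Expand $F$ to second order. The third derivatives are bounded on $[1,\infty)^2$, so the event $|\Delta|>r/2$ contributes $O(r^{-k})$ to the remainder, for every $k$. After renaming $\delta$,

$$\big|\mathbf EF(x+\Delta)-F(x)-\mathcal LF(x)\big|\le r^{a-2}\big(\delta+C/r+C_\delta r^{1-\iota}\psi_+\big).\tag{14}$$

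*Step 2: one stage.* Write $x(t)$ for the state at time $t$. An *outer stage* starts at a radius $r\ge r_0$. It ends at the first time $\tau$ when the radius leaves $(r/2,2r)$, or after $\lceil r^2\rceil$ periods if that is sooner. Lemma A.2, with $\beta'<(1+\iota)/2$, gives

$$r^{1-\iota}\,\mathbf E\sum_{t<\tau}\psi_+(x(t))=o(r^2).\tag{15}$$

Apply (14) and (15) to $F=|x|^2$, whose martingale increments have variance at most $Cr^2$ during the stage. For $k=\lfloor\varepsilon r^2\rfloor$ and $\varepsilon<1$,

$$\mathbf E\big||x(\tau\wedge k)|^2-r^2\big|\le C\sqrt\varepsilon\,r^2+o(r^2).$$

Hence, for a small fixed $\varepsilon$ and a large $r_0$,

$$\mathbf P(\tau>\varepsilon r^2)\ge1/2.\tag{16}$$

Now suppose that $\pm\mathcal LF\ge C^{-1}|x|^{a-2}$. Sum (14) over the stage and use (15) and (16). Taking first $\delta$ small and then $r_0$ large, we obtain

$$\pm\big(\mathbf EF(x(\tau))-F(x)\big)\ge C^{-1}r^a.\tag{17}$$

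An *inner stage* starts at a radius below $r_0$ and ends when the radius is at least $r_1$, where $r_1>r_0$ is fixed. By Lemma A.2, it lasts more than $k$ periods with probability at most $Ck^{\beta'-1}/\psi(r_1)$. The Markov property then bounds its expected length.

We split the path into successive stages. An inner stage contributes at most $C$ to $\sum\psi(Y_t)\psi(Y'_t)$ in expectation. An outer stage contributes at most $Cr^2e^{-\kappa r/4}$.

*Step 3: proof of (i).* Take $F$ from Lemma A.3(i). It is bounded on $[1,\infty)^2$ and vanishes at infinity. If $r_1$ is large, each inner stage decreases $F$ by at least a fixed amount. Together with (17), this shows that the expected contribution of any stage is at most $C$ times the expected decrease in $F$. Summing over stages gives (i).

*Step 4: the upper bound in (ii).* Take $a\in(\alpha,2]$. Call a stage *high* if it starts at a radius of at least $\sqrt n$, and *low* otherwise. By (16), the expected number of high stages begun before time $n$ is at most $C$.

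By (17), and for $r_1$ large, every low stage increases $F_a$ by at least $C^{-1}$ in expectation. Cap $F_a$ at its maximum over $|x|\le3\sqrt n$. In a low stage, the cap binds only if the last increment exceeds $\sqrt n$. The expected loss is thus at most

$$C\,\mathbf E\tau\cdot\sup_x\mathbf E\big[|\Delta|^2;|\Delta|>\sqrt n\big]=o(1).$$

The capped function is $O(n^{a/2})$, and for large $n$ it still gains a constant per low stage. A run of consecutive low stages therefore contains at most $Cn^{a/2}$ stages in expectation. Hence $G_n\le Cn^{a/2}$. Take $a$ close to $\alpha$.

*Step 5: the lower bound in (ii).* Take $a\in(0,\alpha)$. Let $r_{(1)},r_{(2)},\dots$ be the starting radii of the outer stages which precede the first inner stage. By (17), $\mathbf E\sum_jr_{(j)}^a\le CF_a(x)$.

The hitting time $\tau_0$ of $\{|x|<r_0\}$ is at most $2\sum_jr_{(j)}^2$. Since $a/2<1$, subadditivity gives $\mathbf E\tau_0^{a/2}\le C|x|^a$. The successive return times to this set therefore have bounded conditional moments of order $a/2$. By subadditivity again,

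$$\mathbf P(N_n\le k)\le C(k+|x|^a)\,n^{-a/2}.$$

Take $a$ close to $\alpha$. ■

## B Appendix B

We start with the test and with two facts about a single copy of $Y$. Let $\Pi$ be the one-period transition operator of $Y$.

**Lemma B.1.** *In the setting of Appendix A, let $H>1$. The test (8) has size $O(n^{-k})$ for every $k$. Its power tends to one, uniformly over bounded sets of starting values, both for a fixed model with $\eta<\alpha/16$ and along the sequences of Theorem 4(ii).*

**Proof.** Under law $(0)$ started at $(0,0)$, $A_n$ is the conditional expectation of $\sum_{t<n}\psi(Y_t)\psi(Y'_t)$ given the returns. Jensen's inequality and the Markov property give

$$\mathbf E_QA_n^k\le k!\,G_n^k\le C_kn^{k(\alpha/2+\eta)}.$$

Since $w_t\le1$, Rosenthal's inequality for martingales gives $\mathbf E_QZ_n^{2k}\le C_k\mathbf E_Q(A_n^k+A_n)$. Markov's inequality yields the bound on the size.

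Under the true model,

$$Z_n=M_n+\sum_{t<n}w_t\bar\varphi(Y_t),$$

where $M$ is a martingale with predictable variation at most $CA_n$. The process $A$ is predictable, so stopping gives

$$\mathbf P\big(A_n\le n^{\alpha/2+2\eta},\ |M_n|>n^{\alpha/4+2\eta}\big)\le Cn^{-2\eta}.$$

By (6), $\bar\varphi$ is positive everywhere and is at least $C^{-1}\min_{[0,1]}g$ on $[0,r_0]$. Given the returns, the replica is independent of $Y$. Hence

$$\sum_{t<n}w_t\bar\varphi(Y_t)\ge C^{-1}\min_{[0,1]}g\cdot\mathbf E^{(1)}[N_n\mid Y,R].$$

By Proposition A.4(ii), the conditional expectation exceeds $n^{\alpha/2-\eta}/2$ with probability tending to one. In both cases of the lemma, the sum is then at least $C^{-1}n^{\alpha/4+3\eta}$. So one of the two inequalities in (8) holds with probability tending to one. ■

**Lemma B.2.** *Let Assumption 1 hold.*

*(i) If $|h|\le C\psi$ and $\int hs=0$, then $\sup_{y,n}|\sum_{j<n}\Pi^jh(y)|<\infty$.*

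*(ii) For $\eta>0$, $\#\{t<n:Y_t\le1\}\ge n^{\beta-\eta}$ with probability tending to one, uniformly over $Y_0\le n^{\beta/8}$.*

**Proof.** (i) Choose $k$ so that $\int(\psi-k\psi^2)s=0$, and let

$$u'(y)=\frac2{s(y)}\int_y^\infty(\psi-k\psi^2)s.$$

Then $u$ is bounded and may be taken nonnegative, $u'(0)=0$, and $Lu=k\psi^2-\psi$. By (9), $\psi\le C(u-\Pi u+\mathbf 1_{[0,A]})$ for some $A$.

We have a minorization $\Pi\ge v\otimes\nu$, where $v$ is a positive multiple of $\mathbf 1_{[0,A]}$ and $\nu$ is a probability measure. Put $\Pi_0=\Pi-v\otimes\nu$. Then $\psi\le C(1-\Pi_0)(u+1)$, so $\sum_j\Pi_0^j\psi$ is bounded. Hence so is $U=\sum_j\Pi_0^jh$.

For a Harris recurrent chain, $\nu\sum_j\Pi_0^j$ is a multiple of the invariant measure (Nummelin, 1984, Chapter 5). Thus $\nu(U)=0$ and $h=U-\Pi U$. The sum telescopes.

(ii) Let $T_z$ be the hitting time of $z$. For $y\le A$, the scale and speed formulae give $\mathbf P_y(T_A<T_0)=S(y)/S(A)$ and $\mathbf E_y(T_0\wedge T_A)\le2S(y)\int_0^As$. Taking $A=\sqrt n$, we obtain, uniformly in $y$,

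$$\mathbf P_y(T_0>n)\le S(y)\,n^{-\beta+o(1)}.$$

Since $S(y)\le C(1+y)^2$, the process reaches zero before time $n/2$ with probability tending to one.

After that time, end a cycle at the first zero which occurs at least one time unit after its start. The cycles are i.i.d., and their lengths have moments of every order below $\beta$. By subadditivity, at least $n^{\beta-\eta/2}$ of them end before time $n$, with probability tending to one. With a fixed positive probability, a cycle stays in $[0,1]$ during its first time unit, which gives a visit at an integer time. The law of large numbers concludes. ■

Let $\mathcal F$ be the space of real functions $f(R_1,\dots,R_d)$, $d\ge1$, which have polynomial growth and mean zero under $Q^\infty$. Put $\bar f(y)=\mathbf E_yf$. Write $\ell^{(i)}$ for the density of Lemma A.1 in period $i$. Then

$$\prod_{i\le d}\ell^{(i)}-1=\sum_{i\le d}(\ell^{(i)}-1)\prod_{j<i}\ell^{(j)}.\tag{18}$$

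By Lemma A.1, Hölder's inequality, and (9), it follows that $|\bar f|\le C_f\psi$. We may therefore define the linear functional

$$\Gamma(f)=\int\bar f(y)s(y)\,dy.$$

Tildes will refer to a second model. The next lemma adapts to a latent state the principle that reversibility rules out aliasing (Hansen and Scheinkman, 1995). The exponential weights are those of Davies (1989).

**Lemma B.3.** *If two models satisfying Assumptions 1 and 2 have the same $Q$, and $\Gamma=k\widetilde\Gamma$ on $\mathcal F$ for a constant $k$, then they are not distinct.*

**Proof.** By uniqueness in the Lévy–Khintchine formula, the models share $\mu_\infty$, $\sigma_\infty$, and the law of $J$. Let $X^c=X-J$, and let $\mathbf E_s$ denote integration over paths started from $s(y)dy$. We use the first model's $\varphi$ in both models. For $t_j>0$, $T_j=t_1+\dots+t_j$, and $\lambda\in\mathbb C^d$, put

$$\mathcal M(t,\lambda)=\mathbf E_s\Big[\exp\Big(\sum_{j\le d}\lambda_j(X^c_{T_j}-X^c_{T_{j-1}})\Big)\bar\varphi(Y_{T_d})\Big].$$

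This is entire in $\lambda$.

Apply $\Gamma=k\widetilde\Gamma$ to the real and imaginary parts of $e^{i\sum_{j\le n}u_jR_j}\varphi(R_{n+1})$, and divide by the characteristic function of the jumps, which has no zeros. We find that $\mathcal M=k\widetilde{\mathcal M}$ whenever all the $t_j$ are integers.

To remove this restriction, we use the Girsanov and Feynman–Kac formulae:

$$\mathcal M(t,\lambda)=\int\big(e^{t_1L_{\lambda_1}}\cdots e^{t_dL_{\lambda_d}}\bar\varphi\big)\,s,\qquad L_\lambda=L+\lambda\sigma\rho\,\partial+\lambda\mu+\tfrac12\lambda^2\sigma^2.$$

For $0<\delta\le\min(1,\kappa/4)$, work in $L^2(e^{2\delta y}s)$, where the norm of $\bar\varphi$ is at most $C$. The operator $-L_\lambda$, with its Neumann condition, is associated with the closed sectorial form

$$\mathfrak a_\lambda(h)=\int\Big[\tfrac12|h'|^2+(\delta-\lambda\sigma\rho)h'h^*-(\lambda\mu+\tfrac12\lambda^2\sigma^2)|h|^2\Big]e^{2\delta y}s,$$

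where $h^*$ is the complex conjugate. The lower-order terms have relative form bound zero. Hence $e^{zL_\lambda}$ is holomorphic in $\lambda\in\mathbb C$ and $\operatorname{Re}z>0$ (Kato, 1976, Sections VII.4, IX.1, and IX.2). This continues $\mathcal M$ to complex times, and the continuation does not depend on $\delta$.

For $|\lambda|\le\delta$, completing the square gives

$$\operatorname{Re}\big(z\,\mathfrak a_\lambda(h)\big)\ge-C\Big(\frac{|z|^2\delta^2}{\operatorname{Re}z}+|z|\delta\Big)\|h\|^2.$$

Let $\operatorname{Re}z_j\ge1/2$ for all $j$, and choose $\delta=\min(1,\kappa/4)/(1+\sum_j|z_j|)$. Then $\|e^{z_jL_{\lambda_j}}\|\le C$ whenever $|\lambda_j|\le\delta$. Since $s\le C(1+y)$, we also have $|\int hs|\le C\|h\|/\delta$. Thus $|\mathcal M|\le C/\delta$ on this polydisc.

By Cauchy's inequalities, each Taylor coefficient of $\mathcal M-k\widetilde{\mathcal M}$ at $\lambda=0$ grows at most polynomially in $z$. It also vanishes when all the $z_j$ are positive integers. After division by a power of $1+z_j$, it is bounded on the half-plane, where the integers violate the Blaschke condition. Arguing one variable at a time, we conclude that it vanishes identically.

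Hence $\mathcal M=k\widetilde{\mathcal M}$ at all positive times. For every bounded functional $U$ of the increments of $X^c$ on $[0,1]$, therefore,

$$\mathbf E_s[U\bar\varphi(Y_1)]=k\,\widetilde{\mathbf E}_{\tilde s}[U\tilde{\bar\varphi}(Y_1)].$$

The path of $V$ is a functional of $X^c$, through its quadratic variation. Both weights are functions of $V_1$, and the left one is positive. So, for almost every $v$ in the first model's range, the conditional laws of $(V,X^c)$ given $V_1=v$ agree.

By reversibility, the time-reversed variance under either conditional law is that model's variance diffusion started at $v$. The two variance diffusions thus have the same range and the same transition laws, and hence proportional invariant measures. It follows that the unweighted laws of $(V,X^c)$ are proportional. Their drifts and brackets are given by continuous functions of $V$, so $m,\Lambda,\mu,\rho$ coincide. ■

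**Proof of Theorem 1.** In (3), the base of the integrand is at least one, so $H$ is continuous and strictly increasing in $\beta$. Moreover, $H(0+,c)=0$ and $H(1/2,c)=1/(1-c)$. By (12), for $\beta\le1/2$, $H$ is strictly increasing in $c$ and tends to infinity as $c\to1$. This proves (i).

Existence in (ii) is part of Lemma A.3. For uniqueness, apply Proposition A.4(ii) under law $(0)$, with $J=0$, $\mu\equiv0$, and $\rho_\infty^2=c$. It shows that every root equals $2\lim\log G_n/\log n$. ■

**Proof of Theorem 2.** Lemma B.1 gives $P\perp Q^\infty$. Let $\widetilde P$ be the return law of a distinct model.

For bounded $f$, Lemmas A.1 and A.2 and the martingale law of large numbers give $n^{-1}\sum_{i\le n}f(R_i)\to\int f\,dQ$ in probability. The same holds in the second model with $\widetilde Q$. We may thus assume that $Q=\widetilde Q$. By Lemma B.3, $\Gamma$ is not a multiple of $\widetilde\Gamma$. Hence there is $f\in\mathcal F$, depending on $d$ returns, with $\Gamma(f)=1$ and $\widetilde\Gamma(f)=0$.

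We use the test (8) to locate episodes of high variance, and then sum $f$ after each episode. Put $\varepsilon=\beta^2/80$, $l=\lfloor n^\varepsilon\rfloor$, and $M=\lfloor n^{\beta/8}\rfloor$. Let $I_t$ indicate that the test of length $l$, with a fixed $\eta<\alpha/16$, rejects on $R_{t+1},\dots,R_{t+l}$. Once $\lfloor n^{\beta+3\varepsilon}\rfloor$ rejections have occurred, set all later $I_t$ to zero. Define

$$D_n=\sum_{t<n}I_t\sum_{j<M}f(R_{t+l+j+1},\dots,R_{t+l+j+d}).$$

Center the term with index $t$ at its conditional mean given the full history up to time $t+l$. The centered terms have second moments at most $CM^2\mathbf EI_t$, and they are uncorrelated at lags beyond $M+d$. Their sum has variance at most $CM^3n^{\beta+3\varepsilon}=o(n^{2\beta})$. Hence, in either model, with its own $\Pi$ and $\bar f$,

$$D_n=\sum_{t<n}I_t\sum_{j<M}\Pi^j\bar f(Y_{t+l})+o_p(n^\beta).\tag{19}$$

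Under $\widetilde P$, Lemma B.2(i) gives $D_n=O_p(n^{\beta+3\varepsilon})$.

Under $P$, apply Lemma B.2(i) to $\bar f-\psi/\int\psi s$. The inner sum in (19) is then at least

$$C^{-1}\sum_{j<M}\Pi^j\psi(Y_{t+l})-C.$$

This is always at least $-C$. By Lemma B.2(ii), it is at least $C^{-1}n^{9\varepsilon}$ when $Y_{t+l}\le M^{\beta/8}$ and $n$ is large.

By (18), the test at time $t$ rejects with probability at most its size plus $C\sum_{i<l}\mathbf E\psi(Y_{t+i})$. Lemmas A.2 and B.1 bound the expected number of rejections by $Cn^{\beta+2\varepsilon}$. The cap on rejections is therefore inactive with probability tending to one.

By Lemma B.2(ii), with probability tending to one, at least $\lfloor n^{\beta-2\varepsilon}\rfloor$ successive visits to $[0,1]$, spaced at least $l$ apart, occur before time $n$. At each such visit $t$, and for large $n$, the conditional probability that the test rejects and $Y_{t+l}\le M^{\beta/8}$ is at least $1/2$. This follows from Lemma B.1, the boundedness of $b$, and $l=o(M^{\beta/8})$. By the martingale law of large numbers, at least a quarter of these visits succeed, with probability tending to one. Consequently,

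$$D_n\ge C^{-1}n^{\beta+7\varepsilon}-O_p(n^{\beta+3\varepsilon}).$$

The probability of $\{D_n>n^{\beta+5\varepsilon}\}$ thus tends to one under $P$ and to zero under $\widetilde P$. ■

**Proof of Theorem 3.** The likelihood ratio $W_n$ of the first $n$ returns is the calm conditional expectation of $\prod_{i\le n}\ell^{(i)}$ given those returns. Writing its square with two conditionally independent copies gives

$$\mathbf E_QW_n^2=\mathbf E^{(2)}\prod_{t<n}\chi(Y_t,Y'_t).$$

We insert (10), expand the product, and use the Markov property, as in Khas'minskii's lemma. With $G_n$ computed under law $(2)$,

$$\mathbf E_QW_n^2\le\sum_{k\ge0}(C\theta^2G_n)^k.\tag{20}$$

By Proposition A.4(i), this is bounded in $n$ when $\theta$ is small. Hence $P\ll Q^\infty$, with density $W_\infty$.

Given $(B,J)$, the returns are independent with positive densities. So, for each $n$, $P$ is equivalent to the product of $Q^n$ and the $P$-law of $(R_i)_{i>n}$. Up to $Q^\infty$-null sets, the event $\{W_\infty>0\}$ therefore depends only on $(R_i)_{i>n}$. It has positive probability, so it has probability one by Kolmogorov's zero-one law. Thus $P$ and $Q^\infty$ are equivalent.

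All these models have equivalent return laws. A limit in probability under one of them is then a limit in probability under every other, which proves the remaining claims. ■

**Proof of Theorem 4.** For (i), Eq. (20) and Proposition A.4(ii) give $\mathbf E_QW_n^2\to1$, since $\theta_n^2G_n\le Cn^{-\eta}$. Hence $\mathbf E_Q|W_n-1|\to0$. Part (ii) is contained in Lemma B.1. ■

**Proof of Theorem 5.** For $\beta<1/2$, Appendix A and Lemma B.1 were proved with $\iota=0$ and $c=\rho_\infty^2I$. The proofs of Theorems 2, 3, and 4 apply unchanged.

For $\beta>1/2$, replace (8) by the test $\sum_{i\le n}\varphi(R_i)>n^{1/2+\eta}$, with $2\eta<\beta-1/2$. By Rosenthal's inequality, its size is $O(n^{-k})$ for every $k$. Under the model, the martingale part of the sum is $O_p(n^{1/2})$. By (6) and Lemma B.2(ii), its compensator exceeds $C^{-1}n^{\beta-\eta}$ with probability tending to one, uniformly over bounded starting values. The proof of Theorem 2 used only these size and power properties of the test. ■
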